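# On the elimination of the weight vector from D-gap reformulations of stochastic vector variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The D-gap reformulation of a stochastic vector variational inequality (SVVI) problem has a weight vector as an additional variable, and a weight shared by all scenarios can miss the solutions. We ask whether the weight can be eliminated. More precisely, we look for a merit function $\Phi(x,F_1(x),\dots,F_m(x))$, with $\Phi$ independent of the mappings $F_j$, that keeps three properties of the D-gap function. First, $\Phi$ has a locally Lipschitz gradient. Second, for continuously differentiable, Lipschitz continuous and strongly monotone mappings, every local minimizer is a solution. Third, $\sqrt\Phi$ gives an error bound for such mappings, uniformly for given moduli and bounded data. For $m\ge2$ and a nonempty closed convex feasible set, we prove that such a function exists if and only if the set is affine or has dimension at most one. In particular, none exists for two criteria on a half-plane. Any two of the three properties can be achieved on every such set. For one compact convex set in $\mathbb R^3$, even continuous differentiability is incompatible with the other two properties.

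**Keywords:** Stochastic vector variational inequality; D-gap function; Merit function; Local minimizer; Error bound

## 1 Introduction

The vector variational inequality (VVI), which goes back to Giannessi [9], expresses the first-order conditions of vector optimization [12] and models equilibria with several criteria. Random data lead to the following problem. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $\xi$ be a random vector with values in $\Xi$, and let $F_j:\mathbb R^n\times\Xi\to\mathbb R^n$ $(j=1,\dots,m)$. The SVVI problem asks for $x^*\in K$ such that, almost surely,

$$
\big(\langle F_1(x^*,\xi),y-x^*\rangle,\dots,\langle F_m(x^*,\xi),y-x^*\rangle\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K.\tag{1}
$$

Two special cases will be used.

(i) A single scenario gives the VVI problem for $F=(F_1,\dots,F_m)$, whose solution set we denote by $\operatorname{sol}(F,K)$.

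(ii) If moreover $m=1$, we obtain the classical variational inequality (VI), which for $K=\mathbb R^n_+$ is a complementarity problem [7].

For the VI problem, Peng [15] and Yamashita–Taji–Fukushima [20] introduced the D-gap function as a difference of two regularized gap functions of Fukushima [8]. It extends the implicit Lagrangian of Mangasarian–Solodov [14]. It is smooth on the whole space, and for smooth, Lipschitz continuous and strongly monotone mappings its stationary points are solutions and its square root is an error bound. See [13] for weaker hypotheses.

For vector problems, Charitha–Dutta [4] studied regularized gap and D-gap functions that are directionally differentiable and give error bounds. Tanabe–Fukuda–Yamashita [18] obtained directional differentiability, stationary point properties and error bounds for merit functions in multiobjective optimization. They proposed the extension of the implicit Lagrangian to vector problems as future work. Han [10] recently characterized the error bounds of a related nonsmooth merit function.

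Smooth models for (1) have been obtained by keeping a scalarization weight as a variable. Zhao et al. [21] did so within the expected residual minimization (ERM) approach of Chen–Fukushima [5], and Dong–Tang–Qiu [6] used the D-gap function to remove the constraint $x\in K$. However, the weight in these models is deterministic, whereas the weight that certifies (1) depends on $\xi$. As a result, the model of [6] can return a point that solves no scenario even though (1) is solvable (Example 1). A merit function without a weight could be averaged over the scenarios with no such loss. This raises the question of the present paper: *can the weight be eliminated while the properties of the D-gap function are kept?*

We answer it for every $K$, within the class of functions of $x$ and $F(x)$ that are not tuned to the mappings. For $m\ge2$, a locally Lipschitz gradient, the absence of spurious local minimizers and a uniform square-root error bound are compatible exactly when $K$ is affine or $\dim K\le1$. The precise conditions are (a)–(c) in Sect. 2. Thus the weight in [6] is indispensable on every ball, box, simplex or orthant of dimension at least two, and the extension proposed in [18] cannot keep all three properties in this class. No formula for the merit function and no restriction on its cost are assumed. We know of no earlier nonexistence result of this kind.

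Sect. 2 states the conditions. Sect. 3 shows that the absence of spurious local minimizers forces a first-order differential equation on the merit function, and treats continuously differentiable functions on one particular set. Sect. 4 proves the nonexistence theorem. Sect. 5 gives the constructions that complete the classification.

## 2 Preliminaries

Let $\Lambda$ be the unit simplex of $\mathbb R^m$, let $\mathbf e_i$ be the coordinate vectors, and put $t_+=\max\{t,0\}$. Subscripts of vectors denote coordinates. For $V=(v^1,\dots,v^m)\in(\mathbb R^n)^m$, write $V\lambda=\sum_j\lambda_jv^j$ and

$$
r_K(x,V):=\min_{\lambda\in\Lambda}\|x-\operatorname{Proj}_K(x-V\lambda)\|.
$$

By separation, $x\in\operatorname{sol}(F,K)$ if and only if $x$ solves the VI for $F(\cdot)\lambda$ with some $\lambda\in\Lambda$ [12]. This is equivalent to $r_K(x,F(x))=0$.

For $\gamma\ge0$, let $g_\gamma(x,v):=\sup_{y\in K}\{\langle v,x-y\rangle-\frac\gamma2\|x-y\|^2\}$. For $0<\alpha<\beta$, the D-gap function is $g_{\alpha\beta}:=g_\alpha-g_\beta$. With $H_\gamma:=\operatorname{Proj}_K(x-v/\gamma)$, it satisfies [6, 20]

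$$
\frac{\beta-\alpha}2\|x-H_\beta\|^2\le g_{\alpha\beta}(x,v)\le\frac{\beta-\alpha}2\|x-H_\alpha\|^2,\tag{2}
$$

$$
\nabla_xg_{\alpha\beta}=\beta(x-H_\beta)-\alpha(x-H_\alpha),\qquad\nabla_vg_{\alpha\beta}=H_\beta-H_\alpha.\tag{3}
$$

The model of [6] minimizes $\mathbb E[g_{\alpha\beta}(x,F(x,\xi)\lambda)]$ over $(x,\lambda)\in\mathbb R^n\times\Lambda$.

**Example 1** Let $K=\mathbb R^2$, and take two equally likely scenarios $F(x,1)=(x,x-\mathbf e_1)$ and $F(x,2)=(x-\mathbf e_2,x)$. Their solution sets are the segments $[0,\mathbf e_1]$ and $[0,\mathbf e_2]$, so (1) has the unique solution $0$. The objective of [6] is a positive multiple of $\|x-\lambda_2\mathbf e_1\|^2+\|x-\lambda_1\mathbf e_2\|^2$. Its unique minimizer has $x=(1/4,1/4)$, which solves neither scenario.

**Definition 1** A function $\Phi:\mathbb R^n\times(\mathbb R^n)^m\to[0,\infty)$ is a *weight-free merit function* for $K$ if it has the same zeros as $r_K$. We write $\Phi_F(x):=\Phi(x,F(x))$.

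The function $\Phi$ may depend on $K$ and $m$ in any way. Call $F$ *$(\mu,L)$-regular* if every $F_j$ is continuously differentiable, strongly monotone with modulus $\mu>0$, and $L$-Lipschitz on $\mathbb R^n$. Call it *regular* if this holds for some $\mu,L$. We study the following conditions.

(a) $\Phi$ is differentiable and $\nabla\Phi$ is locally Lipschitz.

(b) For every regular $F$, every local minimizer of $\Phi_F$ on $\mathbb R^n$ belongs to $\operatorname{sol}(F,K)$.

(c) For all $\mu,L,R>0$ there is a constant $C$ such that
$$\operatorname{dist}(x,\operatorname{sol}(F,K))\le C\sqrt{\Phi_F(x)}$$
whenever $F$ is $(\mu,L)$-regular and $\|(x,F(x))\|\le R$.

**Remark 1** If $m=1$, then $g_{\alpha\beta}$ satisfies (a)–(c) for every $K$ [20]. For general $m$ and each fixed $\lambda$, the function $g_{\alpha\beta}(x,V\lambda)$ also has these three properties, but it does not vanish at all solutions. Condition (c) is weaker than the bound in [6, Theorem 5], whose constant depends neither on $R$ nor on $K$.

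**Lemma 1** *Let $\Phi$ be a weight-free merit function.*

(i) *Condition* (c) *holds if and only if, on each bounded set, $\Phi\ge\kappa r_K^2$ for some $\kappa>0$.*

(ii) *If* (a) *holds, then on each bounded set $\Phi\le Cr_K^2$ for some $C$.*

*Proof* (i) For $F_j(y)=v^j+y-x$, the solution set is $\{\operatorname{Proj}_K(x-V\lambda):\lambda\in\Lambda\}$. Its distance from $x$ is $r_K(x,V)$, which proves necessity. Conversely, the residual bound for strongly monotone VIs [7, Theorem 2.3.3], applied to each $F(\cdot)\lambda$, gives $\operatorname{dist}(x,\operatorname{sol}(F,K))\le\mu^{-1}(1+L)\,r_K(x,F(x))$.

(ii) Let $z=x-\operatorname{Proj}_K(x-V\lambda)$ have norm $r_K(x,V)$. Then $r_K$ vanishes at $(x-z,v^1-z,\dots,v^m-z)$. Both $\Phi$ and $\nabla\Phi$ vanish there, and (a) gives the bound. □

**Lemma 2** *Let $f:\mathbb R^k\to[0,\infty)$. Suppose that for each $z$ there is a vector $p$ such that*
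$$f(z')\le f(z)+\langle p,z'-z\rangle+\tfrac L2\|z'-z\|^2,\quad\forall z'.$$
*Then $\|p\|\le\sqrt{2Lf(z)}$, the function $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, and $f-\frac L2\|\cdot\|^2$ is concave.*

*Proof* Taking $z'=z-p/L$ gives the first claim. Inserting it in the hypothesis gives the second. Finally, $f-\frac L2\|\cdot\|^2$ is an infimum of affine functions. □

We shall also use the *envelope rule*. If $f\le h$ near $s$, $f(s)=h(s)$, and both functions are differentiable at $s$, then $f'(s)=h'(s)$. A locally Lipschitz function of one variable is the integral of its derivative, so this rule controls the increments of minimum value functions.

## 3 Properties of weight-free merit functions

We first translate (b) into a condition on the gradient.

**Lemma 3** *Let $\Phi$ be a continuously differentiable weight-free merit function satisfying* (b). *Then at every point $(x,V)$ there are $q\in\mathbb R^n$ and $c\in\Lambda$ such that*

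$$
\nabla_{v^j}\Phi=c_jq\quad(j=1,\dots,m),\qquad\langle\nabla_x\Phi,q\rangle\ge0.\tag{4}
$$

*Proof* Put $p=\nabla_x\Phi$ and $q^j=\nabla_{v^j}\Phi$, and suppose that (4) fails. Then some $q^j$, say $q^1$, is nonzero, so $\Phi(x,V)>0$.

If $q^j\ne0$ and $A$ ranges over the symmetric positive definite matrices, then $Aq^j$ ranges over the half-space $\{z:\langle z,q^j\rangle>0\}$. Two such half-spaces sum to $\mathbb R^n$ unless their normals are positive multiples of each other. Hence the failure of (4) yields symmetric positive definite matrices $A_j$ with $p+\sum_jA_jq^j=0$. The tuple $F_j(y)=v^j+A_j(y-x)$ is regular, and $f:=\Phi_F-\Phi_F(x)$ has $\nabla f(x)=0$.

It remains to turn $x$ into a local minimizer. The function $\eta(y)=(f(y)^2+\|y-x\|^4)^{1/2}$ is continuously differentiable, with $\eta(x)=0$ and $\nabla\eta(x)=0$. Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$. Define $\widetilde F$ by adding
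$$2\chi((y-x)/\delta)\,\eta(y)\,q^1/\|q^1\|^2$$
to $F_1$. The derivative of this term tends to zero uniformly as $\delta\to0$, so $\widetilde F$ is regular for small $\delta$. For $y\neq x$ near $x$,
$$\Phi_{\widetilde F}(y)-\Phi_{\widetilde F}(x)=f(y)+(2+o(1))\eta(y)>0.$$
Thus $x$ is a strict local minimizer that is not a solution, contrary to (b). □

If $m\ge2$, we may restrict $\Phi$ to tuples $(v,w,\dots,w)$. This preserves (4) and any comparison with $r_K$. In the nonexistence proofs we therefore take $m=2$ and write $\Phi(x,v,w)$.

Condition (4) contains Hamilton–Jacobi equations, and the next lemma integrates them along characteristics. It is classical for $C^2$ functions, and for $C^1$ functions it is an instance of $C^0$ symplectic rigidity; see [11]. We include a direct proof, which uses minimax values of generating functions as in Viterbo [19] and varies a parameter as in Struwe [17].

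**Lemma 4** *Let $u\in C^1(\mathbb R^k)$, and let $Q$ be a symmetric matrix with $\langle Q\nabla u,\nabla u\rangle\equiv0$. Then $u(z+tQ\nabla u(z))=u(z)$ for all $z$ and all $t\in\mathbb R$.*

*Proof* Restricting $u$ to $z+\operatorname{range}Q$, we may assume that $Q$ is invertible. It suffices to prove that, at each $z$,

$$
\nabla u(z+tQ\nabla u(z))=\nabla u(z)\quad\text{for all small }t\ge0.\tag{5}
$$

Indeed, (5) then extends to all $t\geq0$ by continuation, and to $t<0$ on replacing $Q$ by $-Q$. The derivative of $u$ along the line is then zero.

Take $z=0$. Modify $u$ outside the unit ball so that it has compact support. For $y=(\eta,\zeta)\in\mathbb R^{2k}$, put
$$W_{a,b}(y)=\tfrac12\|\eta\|^2-\tfrac12\langle Q^{-1}\zeta,\zeta\rangle+u(a\eta+b\zeta)-u(a\eta).$$
Its critical points satisfy

$$
\eta=a\big(\nabla u(a\eta)-\nabla u(a\eta+b\zeta)\big),\qquad\zeta=bQ\nabla u(a\eta+b\zeta).\tag{6}
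$$

Choose $\varepsilon>0$ so small that (6) forces $\|a\eta+b\zeta\|<1$ whenever $a,b\in[0,\varepsilon]$. At these critical points, $\partial_bW=0$, and $\partial_aW=-\|\eta\|^2/a$ if $a>0$.

Let $E_+$ and $E_-$ be the positive and negative spectral subspaces of the quadratic part of $W$. Define
$$\Gamma(a,b)=\inf_\sigma\sup_{y\in E_-}W_{a,b}(\sigma(y)),$$
where $\sigma:E_-\to\mathbb R^{2k}$ is continuous and $\sigma-\mathrm{id}$ is bounded. By Brouwer's theorem, each $\sigma(E_-)$ meets $E_+$. Hence $\Gamma$ is finite and $\Gamma(a,0)=0$.

Let $(a,b)$ move along a segment parametrized by $s\in[s_0,s_1]$, and suppose that $\partial_sW<\ell$ at all critical points along it. We claim that

$$
\Gamma(s_1)\le\Gamma(s_0)+\ell(s_1-s_0).\tag{7}
$$

Note that $|\partial_sW|=O(1+\|y\|)$, while $\|\nabla W\|$ grows at least linearly. So at each $(s,y)$ there is a vector $X$ with $\partial_sW+\langle\nabla W,X\rangle<\ell$, and these vectors can be chosen uniformly bounded. A partition of unity gives a smooth bounded field $X(s,y)$ with the same property. Composing $\sigma$ with its flow proves (7).

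Applying (7) to the parameter $b$ in both directions, with $\ell\downarrow0$, gives $\Gamma\equiv0$ on $[0,\varepsilon]^2$. Now fix $b$. Suppose that all critical points with $a\in[\varepsilon/2,\varepsilon]$ have $\eta\ne0$. By compactness, (7) then applies to the parameter $a$ with some $\ell<0$, which contradicts $\Gamma\equiv0$. Hence (6) has a solution with $a>0$ and $\eta=0$. For this solution, $\nabla u(b\zeta)=\nabla u(0)$ and $b\zeta=b^2Q\nabla u(0)$. This is (5) with $t=b^2$. □

**Lemma 5** *Let $\Phi(x,v,w)$ be continuously differentiable and satisfy* (4) *everywhere. If $q\ne0$ at $(x,v,w)$, then*
$$\Phi(x,v-c_2a,w+c_1a)=\Phi(x,v,w),\quad\forall a\perp q.$$

*Proof* The matrix $J=(aq^\top-qa^\top)/\|q\|^2$ is skew-symmetric and $Jq=a$. The map $Q(y,z)=(-Jz,Jy)$ is symmetric. For $u=\Phi(x,\cdot,\cdot)$, condition (4) gives $\langle Q\nabla u,\nabla u\rangle=2\langle J\nabla_vu,\nabla_wu\rangle\equiv0$. Since $Q\nabla u(v,w)=(-c_2a,c_1a)$, Lemma 4 applies. □

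**Theorem 1** *Let $m\ge2$ and $K=\{x\in\mathbb R^3:\max\{|x_1|,x_2^2\}\le x_3\le1\}$. No continuously differentiable weight-free merit function for $K$ satisfies both* (b) *and* (c).

*Proof* Let $\Phi$ be continuously differentiable and satisfy (b). For $0<\tau\le1/2$, put
$$x^\tau=(0,\tau,\tau^2),\quad x^\pm=x^\tau\pm\tau^2\mathbf e_1,\quad z^\pm=\mathbf e_3\mp\mathbf e_1,\quad Z=[0,z^+]\cup[0,z^-].$$
We have $x^\pm\in K$ and $\langle z^\pm,y-x^\pm\rangle=y_3\mp y_1\ge0$ on $K$. So if $v\in Z$ or $w\in Z$, then $\Phi$ and $\nabla\Phi$ vanish at $(x^+,v,w)$ or at $(x^-,v,w)$. Since $\nabla\Phi$ is uniformly continuous on bounded sets,
$$\delta_\tau:=\sup\{\Phi(x^\tau,v,w):\|v\|,\|w\|\le4,\ v\in Z\text{ or }w\in Z\}=o(\tau^2).$$

We claim that $f(s):=\Phi(x^\tau,s\mathbf e_3,s\mathbf e_3)$ satisfies $f(1)\le\delta_\tau$. Otherwise, since $f(0)=0$, there is $s\in(0,1)$ with $f(s)>\delta_\tau$ and $f'(s)\ne0$. The vector $q$ in (4) is nonzero there. As $Z$ is connected and $v:=s\mathbf e_3\in\operatorname{conv}Z$, some $z\in Z$ satisfies $z-v\perp q$. By symmetry, assume $c_1\ge1/2$. Lemma 5 with $a=(z-v)/c_1$ gives
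$$f(s)=\Phi\big(x^\tau,v-(c_2/c_1)(z-v),z\big)\le\delta_\tau,$$
a contradiction. Hence $\Phi(x^\tau,\mathbf e_3,\mathbf e_3)=o(\tau^2)$.

On the other hand, let $y=\operatorname{Proj}_K(x^\tau-\mathbf e_3)$. Since $0\in K$, we have $\|y\|^2\le\tau y_2-(1-\tau^2)y_3$. With $y_3\ge y_2^2$, this gives $y_2\le2\tau/3$. Thus $r_K(x^\tau,\mathbf e_3,\mathbf e_3)\ge\tau/3$, and (c) fails by Lemma 1. □

## 4 Nonexistence for general feasible sets

Theorem 1 uses a special feature of one set. We now show that, under (a), any relative boundary is an obstruction as soon as $\dim K\ge2$. Until Theorem 2, we assume that $m\ge2$, that $K$ is not affine, that $d:=\dim K\ge2$, and that a weight-free merit function $\Phi$ satisfies (a)–(c).

### 4.1 Reduction to a half-space

Let $T=\{x\in\mathbb R^n:x_1\ge0,\ x_i=0\text{ for }i>d\}$, and put
$$\rho(x,v)^2:=\|x-\operatorname{Proj}_T(x-v)\|^2=\min\{x_1,v_1\}^2+\sum_{i=2}^dv_i^2+\sum_{i>d}x_i^2.$$

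**Lemma 6** *There are $\kappa,C,L>0$ and a function $\Psi(x,v,w)$ on $\mathbb R^{3n}$ with $L$-Lipschitz gradient that satisfies* (4) *everywhere and*

$$
\kappa\min_{y\in[v,w]}\rho(x,y)^2\le\Psi(x,v,w)\le C\min_{y\in[v,w]}\rho(x,y)^2.\tag{8}
$$

*Proof* Take a relative interior point of $K$ and a relative boundary point nearest to it. A ball of $\operatorname{aff}K$ touches this boundary point from inside $K$, so the tangent cone there is a half-space of dimension $d$. Translate $x$, and apply one orthogonal map to $x,v,w$, so that the point is $0$ and the cone is $T$.

By (a), Lemma 1 and the Arzelà–Ascoli theorem, the functions $\varepsilon^{-2}\Phi(\varepsilon x,\varepsilon v,\varepsilon w)$ converge in $C^1_{\rm loc}$, along a sequence $\varepsilon\downarrow0$, to a function $\Psi$ with globally Lipschitz gradient. Condition (4) passes to the limit. The sets $K/\varepsilon$ increase and their union has closure $T$, so their projections converge locally uniformly to $\operatorname{Proj}_T$. The bounds of Lemma 1 near the origin therefore give (8). □

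**Lemma 7** *Let $x\in T$, and let $q$ be as in* (4) *for $\Psi$ at $(x,v,w)$. If $\langle q,w\rangle=0$, then $q=0$.*

*Proof* Suppose $q\ne0$, so that $\Psi(x,v,w)>0$. If $c_1>0$, Lemma 5 with $a=-w/c_1$ moves the last argument to $0$, where $\Psi=0$ by (8). If $c_1=0$, Lemma 5 and (8) give
$$\Psi(x,v,w)=\Psi(x,v-sw,w)\le C\rho(x,v/(1+s))^2\to0\quad(s\to\infty).$$
Both cases are contradictory. □

### 4.2 Removal of the second criterion

For $w_2>0$, define
$$N(x,v,w):=\min_{\tau\ge0}\Psi(x,v+\tau w,w+\tau w).$$
Since $\rho(x,y)\ge|y_2|$, minimizers exist and are locally bounded. Hence $N$ is locally Lipschitz. Write $(p,c_1q,c_2q)$ for the gradient of $\Psi$ at a minimizer. Then

$$
\langle q,w\rangle\ge0,\qquad\tau\langle q,w\rangle=0,\tag{9}
$$

and, for all $x',v'$,

$$
N(x',v',w)\le N(x,v,w)+\langle(p,c_1q),(x'-x,v'-v)\rangle+\tfrac L2\|(x'-x,v'-v)\|^2.\tag{10}
$$

**Lemma 8** (i) *The functions $s\mapsto N(x,v+sw,w)$ and $t\mapsto N(x,v,tw)$ $(t>0)$ are nondecreasing. Where they exist, their derivatives are $c_1\langle q,w\rangle$ and $c_2\langle q,w\rangle$, with $q,c$ taken at any corresponding minimizer.*

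(ii) *Let $x\in T$ and $w_2>0$, and suppose that $\nabla_{(v,w)}\Psi(x,v,w)=(c_1q,c_2q)\ne0$. If $a\perp q$ and $(w+c_1a)_2>0$, then $N(x,v-c_2a,w+c_1a)=N(x,v,w)$.*

*Proof* Part (i) follows from the envelope rule and (9). For (ii), consider $s\mapsto N(x,v-sc_2a,w+sc_1a)$ on $[0,1]$. The branch $\tau=0$ is constant by Lemma 5. At a minimizer with $\tau>0$, the $(v,w)$-gradient of $\Psi$ vanishes by (9) and Lemma 7. By the envelope rule, the derivative is zero almost everywhere. □

Since $N(x,v,w)\le C\rho(x,v)^2$, Lemma 8 allows us to define, for $b_2>0$,
$$U_b(x,v):=\lim_{t\to\infty}N(x,v,tb),\qquad G:=U_{\mathbf e_2}.$$
Each $U_b(x,\cdot)$ is nondecreasing in the direction $b$. In particular, $G$ is nondecreasing in $v_2$.

**Lemma 9** *One has*

$$
\kappa\big(\min\{x_1,v_1\}^2+(v_2)_+^2\big)\le G(x,v)\le C\rho(x,v)^2.\tag{11}
$$

*Moreover, to each $(x,v)$ one can assign vectors $p=p(x,v)$ and $q=q(x,v)$ with the following properties.*

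(i) *$G(x',v')\le G(x,v)+\langle(p,q),(x'-x,v'-v)\rangle+\frac L2\|(x'-x,v'-v)\|^2$ for all $x',v'$.*

(ii) *$\langle p,q\rangle\ge0$.*

(iii) *If $x\in T$, $q_2>0$, $h_2>0$ and $\langle q,h\rangle>0$, then $G(x,v+h)\ge G(x,v)$.*

*Proof* The upper bound in (11) is clear. By (8), $N(x,v,t\mathbf e_2)\ge\kappa\rho(x,y)^2$ for some $y=(1-\theta)v+(\theta+\tau)t\mathbf e_2$ with $\theta\in[0,1]$ and $\tau\ge0$. As $t\to\infty$, the coordinate $y_2$ stays bounded, so $\theta\to0$. This gives the lower bound. The rest of the proof has three parts.

*Part 1.* The function $\phi(t)=N(x,v,t\mathbf e_2)$ is bounded and nondecreasing. So there are points of differentiability $t_k\to\infty$ with $t_k\phi'(t_k)\to0$. Let $\tau_k$ be corresponding minimizers, with gradients $(p^k,c_1^kq^k,c_2^kq^k)$. These gradients are bounded by Lemma 2. Passing to a subsequence, define $(p,q)=\lim(p^k,c_1^kq^k)$. Then (10) gives (i), and (4) gives (ii).

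*Part 2.* We claim that

$$
U_b(x,v)=G(x,v)\quad\text{if }x\in T,\ q_2>0,\ b_2>0,\ \langle q,b\rangle>0.\tag{12}
$$

For large $k$ we have $q_2^k\ge q_2/2$, so $\tau_k=0$ by (9). Since $t_kc_2^kq_2^k=t_k\phi'(t_k)\to0$, we get $t_kc_2^k\to0$, $c_1^k\to1$ and $q^k\to q$. Put
$$t_k'=\frac{t_kq_2^k}{\langle q^k,b\rangle},\qquad a^k=\frac{t_k'b-t_k\mathbf e_2}{c_1^k}.$$
Then $t_k'\to\infty$, $a^k\perp q^k$ and $c_2^ka^k\to0$. Lemma 8(ii) gives
$$N(x,v-c_2^ka^k,t_k'b)=N(x,v,t_k\mathbf e_2).$$
By (10) and Lemma 2, $\sqrt N$ is Lipschitz in $v$, uniformly in the last argument. Letting $k\to\infty$ proves (12).

*Part 3.* To prove (iii), let $0<\varepsilon\le1$ and minimize
$$G(x,v+sh+t\mathbf e_2)-\varepsilon(s+t)\quad\text{over }s\ge1,\ t\ge0.$$
By (11), minimizers exist and are bounded uniformly in $\varepsilon$. For a minimizer, put $b=sh+t\mathbf e_2$ and $q'=q(x,v+b)$. Property (i) gives $\langle q',h\rangle\ge\varepsilon$ and $q_2'\ge\varepsilon$. Thus (12) applies with this $b$ at both $v$ and $v+b$. Hence
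$$G(x,v)=U_b(x,v)\le U_b(x,v+b)=G(x,v+b)\le G(x,v+h)+\varepsilon(s+t-1).$$
Letting $\varepsilon\to0$ completes the proof. □

### 4.3 The contradiction

Property (iii) is a form of convexity of the sublevel sets of $G(x,\cdot)$. We show that, together with (ii), it forces a corner like that of $\max\{x_1^2,(v_2)_+^2\}$, which (i) excludes.

For $s\ge0$ and $y,t\in\mathbb R$, let $x=s\mathbf e_1+y\mathbf e_2\in T$, and define

$$
\begin{aligned}
A(s,y,t)&:=\inf\{G(x,v):v_2\ge t\},\\
B(s,y,t)&:=\lim_{R\to\infty}\inf\{G(x,v):v_2=t,\ v_1\ge R\},\\
\sigma(s,y)&:=\inf_tB(s,y,t).
\end{aligned}
$$

By Lemmas 2 and 9, the square roots of these functions are Lipschitz. Moreover, $B$ is nondecreasing in $t$, the function $B-\frac L2t^2$ is concave in $t$, and

$$
\kappa(s^2+t_+^2)\le B(s,y,t)\le C(s^2+t^2).\tag{13}
$$

**Lemma 10** *The function $A$ is nondecreasing in $y$, and $A^*(s,t):=\inf_yA(s,y,t)$ is nonincreasing in $s$.*

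*Proof* Fix $\eta\ge0$, $t\in\mathbb R$ and $x\in\mathbb R^n$, and put $h=\mathbf e_2-\eta\mathbf e_1$. We first show that

$$
f(\theta):=\inf\{G(x+\theta h,v):\langle h,v\rangle\ge t\}\quad\text{is nondecreasing.}\tag{14}
$$

For $0<\varepsilon\le1$, let
$$f_\varepsilon(\theta)=\min_{\langle h,v\rangle\ge t}\Big\{G(x+\theta h,v)-\varepsilon\langle h,v\rangle+\varepsilon^2\sqrt{1+\|v\|^2}\Big\}.$$
By (11), $\langle h,v\rangle\le(1+\eta)\sqrt{G/\kappa}$. Hence the minimum is attained and $f_\varepsilon$ is locally Lipschitz. Also, $G$ is bounded at the minimizers, uniformly in $\varepsilon$ and locally uniformly in $\theta$. It follows that $f_\varepsilon\to f$ pointwise as $\varepsilon\to0$, and by Lemma 2 the vectors $p$ at the minimizers are bounded in the same way.

By Lemma 9(i), the optimality condition at a minimizer is
$$q+\varepsilon^2v/\sqrt{1+\|v\|^2}=(\varepsilon+\nu)h,\qquad\nu\ge0.$$
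Taking the inner product with $p$ and using Lemma 9(ii), we get $\langle p,h\rangle\ge-\varepsilon\|p\|$. The envelope rule gives $f_\varepsilon'=\langle p,h\rangle$ almost everywhere. Integrating and letting $\varepsilon\to0$ proves (14). The case $\eta=0$ is the first assertion.

Now let $s'>s$, $x=s\mathbf e_1+y\mathbf e_2$ and $v_2\ge t$. For $0<\eta\le1$, the point $x'=x-(s'-s)h/\eta$ has first coordinate $s'$. By (14), there is $v'$ with
$$G(x',v')\le G(x,v)+\eta,\qquad\langle h,v'\rangle\ge\langle h,v\rangle.$$
By (11), $v_1'$ is bounded below independently of $\eta$. Hence $v_2'\ge v_2+\eta(v_1'-v_1)\ge t-C'\eta$, with $C'$ independent of $\eta$. Thus $A^*(s',t-C'\eta)\le G(x,v)+\eta$. Since $A^*$ is continuous, we may let $\eta\to0$ and then take the infimum over $y$ and $v$. □

**Lemma 11** *One has $B(s,y,t)=\max\{A(s,y,t),\sigma(s,y)\}$.*

*Proof* Fix $s,y$ and omit them from the notation. Clearly $B\ge\max\{A,\sigma\}$. Suppose that $B(t)>\ell>\max\{A(t),\sigma\}$, and choose $\bar v$ with $\bar v_2\ge t$ and $G(x,\bar v)<\ell$. The function $B$ is locally Lipschitz and nondecreasing, and it takes the value $\ell$ to the left of $t$. So it is differentiable at some $t'<t$ with $B(t')\ge\ell$ and $B'(t')>0$.

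We construct almost critical points on the hyperplane $v_2=t'$. Parametrize it by $v_i=\sinh z_i$ $(i\ne2)$, and let $H(z)=G(x,v)$. Choose $z^k$ with $z_1^k\to\infty$ and $H(z^k)\to B(t')$. By the definition of $B$,
$$\delta_k:=H(z^k)-\min_{\|z-z^k\|\le1}H(z)+1/k\to0.$$
The function $H(z)+\delta_k\|z-z^k\|^2$ attains its minimum over this ball at an interior point. Let $v^k$ be the corresponding point of the hyperplane, and put $q^k=q(x,v^k)$. Then $v_1^k\to\infty$ and $G(x,v^k)\to B(t')$. Lemma 9(i) gives

$$
|q_i^k|\sqrt{1+(v_i^k)^2}\le2\delta_k,\quad i\ne2.\tag{15}
$$

The sequence $q_2^k$ is bounded. For any of its limit points $\gamma$, Lemma 9(i) yields $B(t'+\theta)\le B(t')+\gamma\theta+\frac L2\theta^2$ for all $\theta$. Hence $q_2^k\to B'(t')$. Together with (15), this implies
$$\langle q^k,\bar v-v^k\rangle\to B'(t')(\bar v_2-t')>0.$$
By Lemma 9(iii), $G(x,\bar v)\ge G(x,v^k)$ for large $k$. In the limit, $G(x,\bar v)\ge B(t')\ge\ell$, a contradiction. □

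**Theorem 2** *Let $m\ge2$, and let $K$ be a closed convex set that is not affine and has dimension at least two. Then no weight-free merit function for $K$ satisfies* (a), (b) *and* (c).

*Proof* Suppose that one does, and use the functions constructed above. By (13) and the Arzelà–Ascoli theorem, there are $y_k\to-\infty$ such that $\sigma(\cdot,y_k)$ converges to a continuous function $\sigma^*$. By Lemmas 10 and 11, $B(s,y_k,t)$ converges to the continuous function
$$B^*(s,t)=\max\{A^*(s,t),\sigma^*(s)\}.$$
It satisfies (13), and $B^*-\frac L2t^2$ is concave in $t$.

By (13), $B^*(s,t)-s-t$ has a minimizer $(\bar s,\bar t)$ on $[0,\infty)\times\mathbb R$. Put $\ell=B^*(\bar s,\bar t)$. For $\theta>0$,

$$
B^*(\bar s+\theta,\bar t)\ge\ell+\theta,\qquad B^*(\bar s,\bar t+\theta)\ge\ell+\theta.\tag{16}
$$

The second inequality and the concavity property give, for small $\theta>0$,
$$\sigma^*(\bar s)\le B^*(\bar s,\bar t-\theta)\le2\ell-B^*(\bar s,\bar t+\theta)+L\theta^2<\ell.$$
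By continuity, $\sigma^*(\bar s+\theta)<\ell$ for small $\theta>0$. By Lemma 10, $A^*(\bar s+\theta,\bar t)\le A^*(\bar s,\bar t)\le\ell$. Hence $B^*(\bar s+\theta,\bar t)\le\ell$, which contradicts the first inequality in (16). □

## 5 Existence and the classification

For $a\in\mathbb R^m_+$, let $M(a)=(\sum_j1/a_j)^{-1}$ if all $a_j>0$, and let $M(a)=0$ otherwise. Then $m^{-1}\min_ja_j\le M(a)\le\min_ja_j$. Means of this type were used by Ban–Ji [2] to define common descent directions. Here they serve as a smooth replacement for the minimum over the criteria.

**Lemma 12** *If $f_1,\dots,f_m:\mathbb R^k\to[0,\infty)$ have $L$-Lipschitz gradients, then $f=M(f_1,\dots,f_m)$ has a $9L$-Lipschitz gradient.*

*Proof* On the open set $\{f>0\}$, put $\theta_j=f/f_j$, so that $\theta\in\Lambda$. There we have
$$\nabla f=\sum_j\theta_j^2\nabla f_j,\qquad\partial_i\partial_jM=\frac2f\big(\theta_i^2\theta_j^2-\delta_{ij}\theta_j^3\big).$$
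Lemma 2 gives $\|\nabla f_j\|\le\sqrt{2Lf/\theta_j}$. Hence $\|\nabla f\|\le\sqrt{2Lf}$ on this set, and $\|\nabla^2f\|\le L+4L+4L$ almost everywhere on it. At a zero of $f$, some $f_j$ vanishes and $0\le f\le f_j$, so $\nabla f=0$. Thus $\nabla f$ is continuous on $\mathbb R^k$, and the Lipschitz bound follows along segments. □

We replace $\Lambda$ by the compact convex set
$$\widehat\Lambda=\Big\{\omega\in\mathbb R^m_+:\sum_j\omega_j\le1\le\sum_j\omega_j^{2/3}\Big\}.$$
For every $a\in\mathbb R^m$,

$$
\Big(\min_{\omega\in\widehat\Lambda}\langle\omega,a\rangle\Big)_+^2=M\big((a_1)_+^2,\dots,(a_m)_+^2\big).\tag{17}
$$

If all $a_j>0$, this is Hölder's inequality, with equality for $\omega_j^{2/3}$ proportional to $a_j^{-2}$. Otherwise both sides vanish, as $\widehat\Lambda$ contains the coordinate vectors. Using the gap function $g_0$ of Auslender [1], define
$$S(x,V):=\min_{\omega\in\widehat\Lambda,\,w\in\mathbb R^n}\big\{\|V\omega-w\|^2+g_0(x,w)_+^2\big\},\qquad\Phi^0:=S+\operatorname{dist}(x,K)^2.$$
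The minimization defining $S$ is a convex program.

**Theorem 3** *Let $K$ be nonempty, closed and convex, and let $m\geq1$.*

(i) *$\Phi^0$ is a weight-free merit function satisfying* (a) *and* (b).

(ii) *If $K$ is affine, then $\Phi^0$ also satisfies* (c).

(iii) *If $\dim K=1$, then some weight-free merit function satisfies* (a)–(c).

*Proof* (i) Let $C_x$ be the closed convex cone generated by $\{(x-y,1):y\in K\}$. Its polar is $\{(w,-t):t\ge g_0(x,w)\}$. By Moreau's decomposition, the minimum over $w$ in $S$ is attained and equals $\|\operatorname{Proj}_{C_x}(V\omega,0)\|^2$. The minimax theorem gives
$$\sqrt{S(x,V)}=\max_{(z,t)\in C_x,\ \|(z,t)\|\le1}\ \min_{\omega\in\widehat\Lambda}\langle V\omega,z\rangle.$$
By (17), this becomes

$$
S(x,V)=\sup_{y\in K}M\bigg(\Big(\frac{\langle v^j,x-y\rangle_+^2}{1+\|x-y\|^2}\Big)_{j=1}^m\bigg).\tag{18}
$$

So $\Phi^0=0$ exactly when $x\in K$ and no $y\in K$ makes all $\langle v^j,x-y\rangle$ positive. Thus $\Phi^0$ is a weight-free merit function.

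The map $z\mapsto z/\sqrt{1+\|z\|^2}$ and its first two derivatives are bounded. By Lemma 12, the functions under the supremum in (18) have gradients that are locally Lipschitz uniformly in $y$. Hence $S$ is locally semiconvex. In the definition of $S$, an optimal $w$ satisfies $\|w\|\le\|V\omega\|$, and $g_0(\cdot,w)$ is affine with gradient $w$. Hence $S$ is also locally semiconcave. Both properties hold with linear modulus, so (a) follows [3, Corollary 3.3.8].

For an optimal pair $(\omega,w)$, put $q=V\omega-w$ and $t=g_0(x,w)_+$. Then $(q,t)\in C_x$ is orthogonal to $(w,-t)$. Hence $\langle q,w\rangle=t^2$, and $\langle q,x-\operatorname{Proj}_Kx\rangle\ge0$ by the definition of $C_x$. The envelope rule gives

$$
\tfrac12\nabla\Phi_F^0(x)=\sum_j\omega_jF_j'(x)^\top q+tw+x-\operatorname{Proj}_Kx.\tag{19}
$$

Suppose that $F$ is regular and this gradient vanishes. Taking the inner product with $q$ shows that $q=0$ and $t=0$. Then $S=0$, and (19) gives $x\in K$. This proves (b).

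(ii) Let $\Pi$ be the orthogonal projector onto the subspace parallel to $K$. Then $g_0(x,w)$ is finite only if $\Pi w=0$. By (17), $\sum_j\omega_j\ge m^{-1/2}$ on $\widehat\Lambda$. Therefore
$$\Phi^0\ge\frac1m\min_{\lambda\in\Lambda}\|\Pi V\lambda\|^2+\operatorname{dist}(x,K)^2\ge\frac{r_K^2}m,$$
and Lemma 1 gives (c).

(iii) Choose coordinates with $K=I\times\{0\}$, where $I$ is a closed interval. Let $D(s,t)$ be the D-gap function of $I$ with $\alpha=1$ and $\beta=2$, and let $\rho_i(s,t)=\operatorname{Proj}_{s-I}(t/i)$ for $i=1,2$. Then $\rho_2$ lies between $\rho_1/2$ and $\rho_1$. By (2) and (3),
$$\rho_1^2/8\le D\le\rho_1^2/2,\qquad\partial_sD=2\rho_2-\rho_1,\qquad\partial_tD=\rho_1-\rho_2.$$
Let $D^\pm$ equal $D$ where $\pm\rho_1>0$, and zero elsewhere. These functions have Lipschitz gradients. Define
$$\Phi(x,V)=\sum_{i\ge2}x_i^2+M\big((D^+(x_1,v_1^j))_j\big)+M\big((D^-(x_1,v_1^j))_j\big).$$
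Lemma 12 gives (a). Since $\rho_1$ is continuous and nondecreasing in $t$, the quantity $\min_\lambda\rho_1(x_1,(V\lambda)_1)^2$ equals $\min_j\rho_1(x_1,v_1^j)^2$ if the numbers $\rho_1(x_1,v_1^j)$ all have the same strict sign, and is zero otherwise. Hence $r_K^2/(8m)\le\Phi\le r_K^2$. So $\Phi$ is a weight-free merit function satisfying (c).

Finally, let $F$ be regular. If those numbers have the same strict sign at $V=F(x)$, then, with $\theta_j$ as in Lemma 12,
$$\partial_1\Phi_F=\sum_j\theta_j^2\big(\partial_sD+(F_j')_{11}\,\partial_tD\big)$$
has that sign too. Indeed, $(F_j')_{11}>0$, and the two partial derivatives of $D$ have that sign weakly and sum to $\rho_2\neq0$. In the remaining case, $\nabla\Phi_F=2(0,x_2,\dots,x_n)$, which vanishes only at solutions. This proves (b). □

Theorems 2 and 3 together answer the question of Sect. 1.

**Theorem 4** *Let $m\ge2$, and let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. A weight-free merit function for $K$ satisfying* (a), (b) *and* (c) *exists if and only if $K$ is affine or $\dim K\le1$.*

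**Remark 2** Any two of the three conditions can be met on every $K$.

(i) Conditions (a) and (b) hold for $\Phi^0$.

(ii) Conditions (b) and (c) hold for $\min_{\lambda\in\Lambda}g_{\alpha\beta}(x,V\lambda)$ with $\beta=1$. Here (c) follows from (2) and Lemma 1. For (b), a local minimizer is also a local minimizer of the scalar D-gap function for an optimal $\lambda$, so Remark 1 applies.

(iii) Conditions (a) and (c) hold for the square of the regularized distance [16, Chap. VI, Theorem 2] to the set $\{r_K=0\}$. That distance is comparable to the Euclidean distance $\delta$ to this set, and its derivatives of order $k$ are $O(\delta^{1-k})$, which gives (a). Since $r_K$ is Lipschitz, Lemma 1 gives (c).

**Remark 3** For any weight-free merit function with $\Phi(x,F(x,\cdot))$ measurable, the zeros of $\mathbb E[\Phi(x,F(x,\xi))]$ are exactly the solutions of (1). Suppose that the $F_j$ are measurable in $\xi$ and continuously differentiable in $x$, and that $\|F_j\|+\|F_j'\|$ is bounded, locally in $x$, by a square-integrable function of $\xi$. Then (19) and dominated convergence show that
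$$\min_{x\in\mathbb R^n}\mathbb E\big[\Phi^0(x,F(x,\xi))\big]$$
is a continuously differentiable unconstrained ERM model whose zeros are exactly the solutions of (1). In Example 1 its unique minimizer is $0$. Condition (b) concerns each scenario separately, and we make no claim about local minimizers of the expectation.

## 6 Concluding remarks

We have determined when the weight in the D-gap reformulation of [6] can be eliminated without losing any of (a)–(c). With at least two criteria, this is possible only for affine sets and sets of dimension at most one. On every other closed convex set, a weight-free merit function must give up the locally Lipschitz gradient, admit spurious local minimizers, or lose the uniform square-root error bound.

The following questions are not settled here:

(i) Which sets admit a merely continuously differentiable function with (b) and (c)? Theorem 1 shows that not all do.

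(ii) Does the classification change if $\Phi$ may be tuned to known constants $\mu$ and $L$?

(iii) Does it change if the constant in (c) may depend on the individual tuple $F$?
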